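# How Many Documents Does a Two-Sample Test of Text Entropy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two collections of documents can be compared through their per-word entropy, but the words of a document are dependent, and it is unclear how much evidence a long document carries. This article studies the smallest entropy gap that can be distinguished from identical generation, given $N$ documents of $T$ words per group. The sources are $n$-gram models of fixed order on $V$ words, with arbitrary prompts and no mixing assumption. All rates hold up to logarithmic factors.

When at most $K$ $n$-grams can occur, a test based on a cache language model attains the rate of $N$ independent draws from an alphabet of size $K/T$. This rate is optimal when $V\ge3$ and $2^n<K\le V^{n-1}\min(V,\sqrt T)$. For unrestricted bigram sources on $V\ge3$ words, the optimal rate is determined for all $N$ and $T$, and it has a phase transition at $T=V$. A gap of order one takes $V^{4/3}/T$ documents when $T\le V$, and $(V^2/T)^{1/3}$ documents when $V\le T\le V^2$.

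## 1 Introduction

Deciding whether two groups of documents were generated in the same way is a recurring task in text analysis. Xu, Qian, Liu and Guo [1] proposed to do so through entropy. They fit a language model with a fixed context window on one part of the data, and compare average per-word losses on the rest. Their theory establishes asymptotic normality under smoothness conditions and an upper bound on document length. It leaves open a design question: how many documents does *any* entropy test need, and how far can longer documents replace more documents?

For independent draws the answer is known. Canonne, Pote, Scarlett and Yang [2] showed that separating identical distributions on $k$ symbols from an entropy gap $\delta$ takes
$$\delta^{-2}+\min\{k^{2/3}\delta^{-4/3},\,k^{3/4}\delta^{-1}\}$$
draws, up to logarithms. This is the closest earlier result. It builds on work on closeness testing [3, 4] and on testing entropy against a known reference [5].

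Related results for dependent data mostly concern one trajectory. Han et al. [6] found the cost of estimating the entropy rate of a reversible Markov chain, under conditions on its relaxation time. Identity tests have been developed for symmetric and ergodic chains [7, 8], and compression-based tests for stationary ergodic sources [9]. These results do not give the trade-off between the number and the length of documents.

Three difficulties arise. First, a prompt can confine a document to one topic, so its words cannot be treated as independent. Second, keeping one $n$-gram per document and applying [2] gains nothing from length. Third, the number of times a context occurs depends on the words that followed it earlier, which biases statistics computed from those words.

This study resolves the trade-off, up to logarithms, for two classes of sources. With $K$ admissible $n$-grams and a sufficiently large dictionary, length divides the alphabet size by $T$; it does not multiply the sample size by $T$. For unrestricted bigrams, words count as independent observations until the document is as long as the dictionary. Beyond that point, the required number of documents falls only as $T^{-1/3}$.

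Section 2 defines the problem. Section 3 presents the tests and the theorems. Section 4 compares the rates, and Section 5 discusses their limits. The proofs are in the supplementary material.

## 2 Problem Definition

Fix an order $n\ge2$ and a dictionary of $V\ge2$ words. A *context* is a string of $n-1$ words. A source $P$ consists of a distribution for the prompt, which is a context, and a next-word distribution $p_s$ for every context $s$. We call $p_s$ a *row*.

A document is a prompt followed by $W_1,\dots,W_T$, where $W_t$ is drawn from $p_{S_t}$ and $S_t$ consists of the preceding $n-1$ words. With $H$ denoting Shannon entropy, the per-word entropy given the prompt is
$$\mu_P=\frac1T\,\mathbb E_P\sum_{t=1}^T-\log p_{S_t}(W_t)=\frac1T\,\mathbb E_P\sum_{t=1}^T H(p_{S_t}).$$

We observe $N$ independent documents from $P$ and $N$ from a source $Q$ with rows $q_s$. The hypotheses are
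$$H_0:P=Q,\qquad H_1:|\mu_P-\mu_Q|\ge\delta .$$
The null is identical generation, as in [2] and in the simulations of [1]. It is narrower than the formal null $\mu_P=\mu_Q$ of [1].

For a class $\mathcal M$ of sources, let $\delta^*(\mathcal M)$ be the infimum of the gaps $\delta$ for which some test has both error probabilities at most $0.1$, uniformly over $P,Q\in\mathcal M$. We study two classes:

- $\mathcal M_K$, for $K\le V^n$, contains the sources under which at most $K$ distinct $n$-grams $(S_t,W_t)$ have positive probability. These $n$-grams are unknown and may differ between $P$ and $Q$.
- $\mathcal B_V$ contains all bigram sources ($n=2$), that is, all Markov chains on $V$ states.

Put $\lambda=\log(NTV^n)$. We write $x\lesssim y$ if $x\le C\lambda^Cy$ with $C$ depending only on $n$, and $x\approx y$ if this holds in both directions. Let $\Lambda=C_0\lambda$ for a large constant $C_0$. Finally, set
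$$\psi(k,m)=\frac{k^{1/2}\min(k,m)^{1/4}}{m}.$$
In this notation, [2] says that $m$ independent draws from $k$ symbols detect gaps of order $m^{-1/2}+\psi(k,m)$.

## 3 Two-Sample Entropy Test

Each group is divided into one estimation batch and two inference batches. In the description of the tests and in Supplements A–C, $N$ denotes the batch size. This changes the rates only by a constant factor. With fewer than three documents the upper bounds are trivial, since $\mu_P\le\log V$.

### 3.1 Estimation of the entropy with a cache

Place the words at the leaves of a binary tree of depth at most $\lceil\log_2V\rceil$. A *node* $u$ is a context together with an internal vertex of the tree. Generating a word amounts to tossing a coin with probabilities $p_u=(p_{u0},p_{u1})$ at each node along its path.

A document gives counts $x=(x_0,x_1)$ at each node, with total $y=x_0+x_1$. Define
$$\ell(p,x)=-x_0\log p_0-x_1\log p_1,\qquad \ell_0(x)=\ell(x/y,x).$$
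The loss $\ell_0$ uses the document's own frequencies, as a cache language model does [10].

For $y\ge1$, group the counts at $u$ into *cells* $c=(u,j,k_0,k_1)$ by
$$2^j\le y<2^{j+1},\qquad k_i=\big\lceil\sqrt{2^jx_i/y}\,\big\rceil .$$
A cell is *present* in a document if the counts at its node fall in it. Let $n_c^P$ and $n_c^Q$ count the estimation documents of each group in which $c$ is present. Call $c$ *frequent* if $n_c^P\ge16\Lambda$.

Let $\hat p_u$ be the empirical frequency at $u$ in the estimation batch of $P$. The score of a document is
$$\hat F=\sum_{c\text{ present}}\hat f_c(x),\qquad 
\hat f_c(x)=\begin{cases}\ell(\hat p_u,x),&c\text{ frequent},\\ \ell_0(x)+\Lambda,&\text{otherwise.}\end{cases}$$
Unlike the pooled model of [1], this model is trained on one group at a time. By Gibbs' inequality, a mismatch between the sources then works in favor of detection when the training group has the lower entropy.

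We also attach features to each cell. On the finite set $c$, the functions $1,x_0,x_1,\ell_0$ span a space of dimension at most four. Choose interpolation points $z_i\in c$ that maximize the absolute interpolation determinant, and let $\phi_{c,i}$ be the Lagrange basis. Cramer's rule gives
$$|\phi_{c,i}|\le1,\qquad f=\sum_i f(z_i)\phi_{c,i}\quad\text{for every $f$ in the span}.\tag{3.1}$$
The feature vector $\phi_c$ of a document is $(\phi_{c,i}(x))_i$ if $c$ is present, and zero otherwise.

### 3.2 Minimax behavior of the test

**Theorem 3.1.** *For all $N,T,V,K$,*
$$\delta^*(\mathcal M_K)\lesssim N^{-1/2}+\psi(K/T,N).$$
*If $V\ge3$ and $2^n<K\le V^{n-1}\min(V,\sqrt T)$, then*
$$\delta^*(\mathcal M_K)\approx\min\{1,\;N^{-1/2}+\psi(K/T,N)\}.$$
*The lower bound holds even if $P$ and $Q$ have the same rows.*

In particular, the theorem settles the unrestricted $n$-gram model, $K=V^n$, whenever $V\ge3$ and $T\ge V^2$. Equality of the rows is the invariance condition assumed in [1], so that condition does not improve the rate.

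### 3.3 Data-splitting for statistical inference

The following test attains the upper bound. Here $C$ is a large constant.

**Algorithm 1.**

1. Reject if $(n_c^Q+\Lambda)/(n_c^P+\Lambda)\notin[1/4,4]$ for some cell. Otherwise set $w_c=n_c^P+\Lambda$ and form $\hat F$.
2. On an inference batch, reject if the two group means of $\hat F$ differ by more than $\Lambda^CT/\sqrt N$.
3. Let $\hat\Delta_{c,i}$ be the difference between the group means of $\phi_c$ in inference batch $i$. Reject if
$$\sum_c\langle\hat\Delta_{c,1},\hat\Delta_{c,2}\rangle/w_c>\Lambda^CN^{-2}\sqrt{T\min(K,NT)}.$$
4. Repeat with the groups exchanged. Accept if no step rejects.

Step 2 is a held-out loss comparison of the kind used in [1]. Step 3 rejects whenever errors in the fitted model are large enough to hide the gap from Step 2.

### 3.4 Theorem on document length for bigram sources

An unrestricted bigram source has $K=V^2$, but Theorem 3.1 is not sharp for it. A topic that keeps its statistics hidden for $T$ words needs about $\sqrt T$ words of its own. The dictionary therefore holds only $V/\sqrt T$ such topics, rather than $V^2/T$.

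**Theorem 3.2.** *For all $V\ge3$, $N$ and $T$,*
$$\delta^*(\mathcal B_V)\approx\min\{1,\rho\},\qquad \rho=N^{-1/2}+\psi(V^2,NT)+\Big(\frac{V^2}{TN^3}\Big)^{1/4}.$$

The last term can be dropped when $T\le V$, and the middle term when $T\ge V$. The test is constructed in Supplement C. It rests on a counting fact: contexts that recur $m$ times within a document have, on average, at most about $T/m$ relevant successors.

## 4 Numerical Illustration

Take $K=V^2$ and $T=V^\tau$. The table gives the exponent $a$ for which $V^a$ documents are needed at a gap of order one. Logarithms are ignored in both the gap and the sample size. The entries come from the formulas; no simulations are reported.

| $\tau$ | 0 | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| $NT$ independent draws from $K$ symbols [2] | 4/3 | 5/6 | 1/3 | 0 | 0 |
| Bigrams on $V$ words (Theorem 3.2) | 4/3 | 5/6 | 1/3 | 1/6 | 0 |
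| $K$ admissible $n$-grams, large dictionary (Theorem 3.1) | 4/3 | 1 | 2/3 | 1/3 | 0 |

The last two rows have the same number of parameters, yet they differ polynomially for $0<\tau<2$.

## 5 Discussion

The value of a long document depends on how many separate topics the source can sustain. Theorems 3.1 and 3.2 quantify this without stationarity or mixing.

The results concern correctly specified $n$-gram sources and documents of a common length. Logarithmic factors and thresholds have not been optimized for practical use. For the unrestricted model with $n\ge3$ and $T<V^2$, Theorem 3.1 gives an upper bound, but the optimal rate is not determined here.

# Supplementary Material

## A Conventions and basic checks

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $(NTV^n)^{-20}$. For $C_0$ large, tail bounds $e^{-c\Lambda}$ give this after all the union bounds below.

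We use two standard facts.

- The outcomes observed at a node or context, in one document or one batch, are the initial terms of an i.i.d. sequence [11; see also 6]. The number of terms observed may depend on the sequence.
- If $X$ is a sum of independent $[0,1]$ variables, then w.o.p. $X+\Lambda$ is within a factor 2 of $\mathbb EX+\Lambda$. If $\mathbb EX\ge c\Lambda$, then w.o.p. $X$ is within a factor 2 of $\mathbb EX$.

A *check* is a test of level at most $1/\Lambda$ under $P=Q$. It *certifies* an inequality if it rejects with probability at least $1-1/\Lambda$ whenever that inequality fails, the factor hidden in $\lesssim$ being fixed large enough.

Each test below runs $O(\lambda)$ checks, conditionally on the estimation batch, and rejects if any of them does. It therefore suffices to show that the certified inequalities bound the entropy gap.

**Lemma A.1.**

*(a) For a known function $F$ with $|F|\lesssim T$, a check certifies $|(\mathbb E_P-\mathbb E_Q)F|\lesssim T/\sqrt N$.*

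*(b) Let $\phi_c$ be known vector-valued features, at most $R$ of which are nonzero in any document. Let $w_c>0$ and $\sigma$ be known, with $R\sum_c(\mathbb E\|\phi_c\|^2/w_c)^2\le\sigma^2$ under both sources. Then a check certifies*
$$\sum_c\|(\mathbb E_P-\mathbb E_Q)\phi_c\|^2/w_c\lesssim\sigma/N .$$

*Proof.* Part (a) is Chebyshev's inequality.

For (b), put $\Phi=(\phi_c/\sqrt{w_c})_c$ and $\Delta=(\mathbb E_P-\mathbb E_Q)\Phi$. For independent documents $D,D'$ from either source, Cauchy–Schwarz gives
$$\|\mathbb E\,\Phi\Phi^\top\|_F^2=\mathbb E\langle\Phi(D),\Phi(D')\rangle^2\le\sigma^2 .$$
Hence the covariance $\Sigma$ of the one-batch estimate of $\Delta$ satisfies $\|\Sigma\|_F\le2\sigma/N$. The inner product of two independent estimates has mean $\|\Delta\|^2$ and variance
$$2\Delta^\top\Sigma\Delta+\|\Sigma\|_F^2\le4\|\Delta\|^2\sigma/N+4\sigma^2/N^2 .$$
Apply Chebyshev's inequality. ∎

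## B Upper bound in Theorem 3.1

### Step 1: plausible cells

Call $c=(u,j,k_0,k_1)$ *plausible* if $u$ can be reached under $P$ and, for $i=0,1$,
$$|k_i-\sqrt{2^jp_{ui}}|\le\sqrt\Lambda+1,\qquad p_{ui}\ge e^{-\Lambda}\ \text{ whenever }k_i\ge1 .$$
There are $\lesssim K$ reachable nodes, and hence $\lesssim K$ plausible cells.

For $X\sim\mathrm{Bin}(y,p)$, the Chernoff bound gives $\Pr(|\sqrt X-\sqrt{yp}|>\sqrt\Lambda)\le2e^{-\Lambda}$. Take a union bound over nodes and over $y\le NT$. Then w.o.p. the counts of each estimation document from $P$, and the totals of that batch, satisfy
$$|\sqrt{x_i}-\sqrt{yp_{ui}}|\le\sqrt\Lambda.\tag{B.1}$$
Also, w.o.p. no outcome of probability below $e^{-\Lambda}$ occurs. So w.o.p. only plausible cells are present in these documents.

Every $x$ in a plausible cell satisfies $|\sqrt{x_i}-\sqrt{yp_{ui}}|\le3\sqrt\Lambda$. The elementary inequality
$$a\log(a/b)-a+b\le C(\sqrt a-\sqrt b)^2\big(1+\log_+(a/b)\big),$$
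applied with $a=x_i$ and $b=yp_{ui}$, gives
$$0\le\ell(p_u,x)-\ell_0(x)\lesssim1\quad\text{on plausible cells}.\tag{B.2}$$

### Step 2: an oracle score

Let $f_c^*=\ell(p_u,\cdot)$ on plausible cells and $f_c^*=\ell_0+\Lambda$ on the others. Let $F^*$ be the sum over the cells present. Since $\ell_0\le\ell(p_u,\cdot)$, Step 1 gives $\mathbb E_PF^*\le T\mu_P+1/N$.

Let $\nu_u$ be the unit mass at $p_u$ plus $(T+1)e^{-\Lambda}$ times the uniform law on coin probabilities. The uniform average of $e^{-\ell(\theta,x)}$ equals $\big[(y+1)\binom y{x_1}\big]^{-1}$, which is at least $e^{-\ell_0(x)}/(T+1)$. Writing $x_u$ for the counts of $D$ at $u$, we obtain
$$e^{-F^*(D)}\le\int\prod_ue^{-\ell(\theta_u,x_u)}\prod_u\nu_u(d\theta_u).$$
The integrand is the probability of $D$ given its prompt, under the source with coins $\theta$. Summing over documents with a fixed prompt,
$$\sum_De^{-F^*(D)}\le\big(1+(T+1)e^{-\Lambda}\big)^{V^n}\le e^{1/N}.$$
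Gibbs' inequality now gives $\mathbb E_QF^*\ge T\mu_Q-1/N$. Therefore
$$T(\mu_Q-\mu_P)\le(\mathbb E_Q-\mathbb E_P)F^*+2/N.\tag{B.3}$$

### Step 3: error of the fitted score

Put $\varepsilon_c=f_c^*-\hat f_c$. Frequent cells are plausible, so $\varepsilon_c=0$ on implausible cells. We claim that on plausible cells
$$\sup_{x\in c}|\varepsilon_c(x)|\lesssim w_c^{-1/2}.\tag{B.4}$$
If $c$ is not frequent, this follows from (B.2) and $w_c\le17\Lambda$.

Suppose $c$ is frequent. Let $X_0,X_1$ be the batch totals at $u$, and let $Y=X_0+X_1$. For $x\in c$ we have $Y\ge n_c^Py/2$. Put $r_i=\sqrt{yp_{ui}}$ and $\hat r_i=\sqrt{y\hat p_{ui}}$. By (B.1), $|\hat r_i-r_i|\le\sqrt{2\Lambda/n_c^P}$. Since $p_u$ and $\hat p_u$ both sum to one,
$$\varepsilon_c(x)=\sum_i\Big[x_i\log\frac{\hat p_{ui}}{p_{ui}}-y(\hat p_{ui}-p_{ui})\Big]=2\sum_i\int_{r_i}^{\hat r_i}\Big(\frac{x_i}t-t\Big)dt .$$
On the range of integration, $|\sqrt{x_i}-t|\le4\sqrt\Lambda$.

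- If $k_i=0$, then $x_i=0$ and the integrand is at most $4\sqrt\Lambda$ in absolute value.
- If $k_i\ge1$, the integrand is at most $16\Lambda/t+8\sqrt\Lambda$ in absolute value. Here $X_i\ge n_c^P$, so (B.1) also gives $|r_i/\hat r_i-1|\le\sqrt{\Lambda/n_c^P}\le1/4$.

In both cases the integral is $\lesssim(n_c^P)^{-1/2}$. This proves (B.4).

### Step 4: the checks

Let $\alpha_c$ and $\beta_c$ be the probabilities that $c$ is present under $P$ and $Q$. Under the null, w.o.p. the first step of Algorithm 1 does not reject. When it does not reject, w.o.p.
$$w_c\ge\big(N\max(\alpha_c,\beta_c)+\Lambda\big)/8.$$

A document contains $\lesssim T$ cells. Together with Step 1, this gives $\sum_c\min(1,N\alpha_c)\lesssim\min(K,NT)$. The same bound holds for $\beta_c$, using the cells plausible for $Q$. Thus Lemma A.1(b) applies with
$$\sigma\approx\sqrt{T\min(K,NT)}/N.$$

Each $\varepsilon_c$ lies in the span used in (3.1). By (3.1), (B.4) and Cauchy–Schwarz, the certified inequality implies
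$$|(\mathbb E_Q-\mathbb E_P)(F^*-\hat F)|\lesssim\sqrt{K\sigma/N}\approx T\psi(K/T,N).$$

On a frequent cell, $\hat p_{ui}\ge1/(NT)$ whenever $k_i\ge1$. Hence $|\hat F|\lesssim T$, and Lemma A.1(a) applies. Now (B.3) yields
$$\mu_Q-\mu_P\lesssim N^{-1/2}+\psi(K/T,N).$$
Exchanging the groups bounds the opposite difference. For $C_0$ large, both error probabilities are below $0.01$. ∎

## C Upper bound in Theorem 3.2

We may assume $\rho\le1$. Put $G=V+T$ and
$$\Gamma=NT\rho=T\sqrt N+V\min(V^2,NT)^{1/4}+(V^2T^3N)^{1/4}.$$
The goal is to certify $NT|\mu_P-\mu_Q|\lesssim\Gamma$. The assumption $\rho\le1$ gives $\min(V^2,NT)\ge V^{4/3}$ and $N\ge(V^2/T)^{1/3}$. Hence
$$\Gamma\ge V^{4/3}+(VT)^{2/3}\ge(VG)^{2/3}.\tag{C.1}$$

### C.1 Estimating one row

Let $M_i(p)=\sum_wp(w)(1-p(w))^i$, so that $H(p)=\sum_{i\ge1}M_i(p)/i$. From $t$ draws with counts $X_w$, we use Zhang's estimator [12] in the form
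$$\hat H_t=\sum_{w:X_w\ge1}\frac{X_w}t\sum_{i=X_w}^{t-1}\frac1i .$$
For $B\sim\mathrm{Bin}(t-1,z)$ one has $\mathbb E\sum_{i=1}^B1/i=\sum_{i=1}^{t-1}(1-(1-z)^i)/i$. It follows that
$$\mathbb E\hat H_t=H(p)-\zeta_t(p),\qquad \zeta_t(p)=\sum_{i\ge t}M_i(p)/i .$$
Changing one draw changes $\hat H_t$ by $\lesssim1/t$. By McDiarmid's inequality, w.o.p.
$$|\hat H_t-H(p)+\zeta_t(p)|\lesssim t^{-1/2}\quad\text{for all }t\le NT.\tag{C.2}$$

We also have $M_i(p)\le\sum_w\min(p(w),1/i)$. So the terms of $\zeta_t$ with $i>(NTV)^3$ total at most $1/(NT)$, and the remaining weights $1/i$ total $\lesssim1$.

### C.2 Recurrent contexts have few successors

Let $Y_s$ be the number of $t\le T$ with $S_t=s$.

**Lemma C.1.** *For each source and each $m\le T$, there are sets of words $E_s$ with $\sum_s|E_s|\lesssim VT/m$ such that every context satisfies*
$$p_s(E_s^c)\le8\Lambda/m\qquad\text{or}\qquad\Pr(Y_s\ge m)\le2^{-\Lambda}.$$

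*Proof.* Let $g_t(w,s)$ be the expected number of visits to $s$ at times $0,\dots,t-1$, starting from $w$. Put $g_s=g_T(s,s)\ge1$. The strong Markov property gives $g_t(w,s)\le g_s$ for $t\le T$.

After any visit to $s$, the probability of $\lceil2g_s\rceil$ further visits is at most $1/2$. Thus $\Pr(Y_s\ge m)\le2^{-\Lambda}$ when $g_s\le m/(4\Lambda)$. In that case take $E_s=\emptyset$.

Otherwise take $E_s=\{w:g_{T-1}(w,s)\ge g_s/2\}$. Conditioning on the first step gives
$$\sum_wp_s(w)\,[g_s-g_{T-1}(w,s)]=1 .$$
The terms are nonnegative, so $p_s(E_s^c)\le2/g_s\le8\Lambda/m$. Finally, $\sum_sg_{T-1}(w,s)\le T$, so each word lies in at most $8\Lambda T/m$ of the sets. ∎

For a given $m$, let $E_s$ now denote the union of the sets for $P$ and $Q$. Put $d_s=1+|E_s|+V/m$. Call $s$ *active* for a source if that source's row gives $E_s^c$ mass at most $8\Lambda/m$.

For an active row, $M_i\lesssim\min(1,|E_s|/i)+\min(1/m,V/i)$. Consequently
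$$\sum_sd_s\lesssim VG/m,\qquad \zeta_t\lesssim\sqrt{d_s/t}\quad\text{for active rows and }t\le NT.\tag{C.3}$$

### C.3 The score and the error decomposition

Let $m$ range over the powers of two up to $T$. For each *slot* $(s,m)$, define
$$X_{s,m}=\frac1m\#\{i:m\le i<2m,\ i\le Y_s\}\in[0,1].$$
Let $a_{s,m}$ and $b_{s,m}$ be its means under $P$ and $Q$. Then $T\mu_P=\sum_{s,m}m\,a_{s,m}H(p_s)$, and similarly for $Q$. In one document, at most $T/m$ slots of level $m$ are nonzero.

Let $n^P_{s,m}$ and $n^Q_{s,m}$ be the sums of $X_{s,m}$ over the estimation batch. Apply the ratio check from the first step of Algorithm 1 to these sums. Call a slot *frequent* if $n^P_{s,m}\ge16\Lambda$, and *rare* otherwise. If the ratio check passes, then w.o.p.:

- on frequent slots, $Na_{s,m}$ and $Nb_{s,m}$ are at least $\Lambda$ and within constant factors of $n^P_{s,m}$;
- on rare slots, both are $\lesssim1$.

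For a frequent slot, let $\hat H_{s,m}$ be the estimator applied to all successors of $s$ in the estimation batch of $P$. There are at least $m\,n^P_{s,m}$ of them. For a rare slot, apply it to the first $m$ successors of $s$ in the document being scored. These exist whenever $X_{s,m}>0$. Set
$$F=\sum_{s,m}mX_{s,m}\hat H_{s,m}.$$
Then $|F|\lesssim T$, so Lemma A.1(a) certifies $N|(\mathbb E_P-\mathbb E_Q)F|\lesssim\Gamma$.

Define the errors $\xi_{s,m}$ as follows. On frequent slots, $\xi_{s,m}=|H(p_s)-\hat H_{s,m}|$. On rare slots, take the source with the larger of $a_{s,m},b_{s,m}$. Let $\xi_{s,m}$ be $\zeta_m$ of its row if $s$ is active for it, and zero otherwise.

Dropping subscripts, a frequent slot contributes
$$m(a-b)(H(p_s)-\hat H)+mb\,(H(p_s)-H(q_s))$$
to $T(\mu_P-\mu_Q)-(\mathbb E_P-\mathbb E_Q)F$. By (C.2), a rare slot contributes $m[a\zeta_m(p_s)-b\zeta_m(q_s)]$, with an error $\lesssim(a+b)\sqrt m$. Exceptional events and inactive rows add $\lesssim1/N$ in total. Hence
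$$NT|\mu_P-\mu_Q|\lesssim\Gamma+|Z|+\sum_m(A_m+O_m+J_m),\tag{C.4}$$
where
$$\begin{aligned}
Z&=\sum_{(s,m)\text{ frequent}}Nm\,b_{s,m}\,[H(p_s)-H(q_s)],\\
A_m&=\sum_{s:(s,m)\text{ rare}}N(a_{s,m}+b_{s,m})\sqrt m,\\
O_m&=Nm\sum_s|a_{s,m}-b_{s,m}|\,\xi_{s,m},\\
J_m&=\sum_{s:(s,m)\text{ rare}}N\min(a_{s,m},b_{s,m})\,m\,|\zeta_m(p_s)-\zeta_m(q_s)|.
\end{aligned}$$
There are $\lesssim1$ levels, so it suffices to bound each term by $\Gamma$.

### C.4 The terms $A_m$, $O_m$ and $Z$

**The term $A_m$.** We have
$$A_m\lesssim\sqrt m\min(V,NT/m)\le\min\big(V\sqrt T,\sqrt{VNT}\big).$$
This is at most $T\sqrt N$ when $T\ge V$. It is at most $V\min(V^2,NT)^{1/4}$ when $T\le V$.

**The term $O_m$.** Put $\theta=\max(1,G/m^2)$ and $w_s=n^P_{s,m}+\Lambda\theta$. By (C.2) and (C.3),
$$\xi_{s,m}^2\lesssim\min(1,d_s/m),\qquad n^P_{s,m}\,\xi_{s,m}^2\lesssim d_s/m .$$
For either value of $\theta$, it follows that $\sum_sw_s\xi_{s,m}^2\lesssim VG/m^2$.

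Apply Lemma A.1(b) to the features $X_{s,m}$ with $R=T/m$. We have $\mathbb E_PX_{s,m}^2\le a_{s,m}$ and $\sum_sa_{s,m}\le T/m$, and likewise for $Q$. Therefore, under either source,
$$R\sum_s\Big(\frac{\mathbb EX_{s,m}^2}{w_s}\Big)^2\lesssim\frac{T}{mN^2}\min\Big(V,\frac{NT}{m\theta}\Big)\le\frac{\min(VT,\,NT^2/G)}{N^2}.$$
Cauchy–Schwarz and the certified inequality give
$$O_m^4\lesssim V^2G^2\min(VT,\,NT^2/G).$$
The right side is at most $2V^2T^3N$ when $T\ge V$, and at most $4V^4\min(V^2,NT)$ when $T\le V$. Thus $O_m\lesssim\Gamma$.

**The term $Z$.** Assume some slot is frequent, since otherwise $Z=0$. Let $r_s$ be the sum of $mX_{s,m}$ over the frequent slots of $s$ and over the first inference batch of $Q$. Put $r=\sum_sr_s\le NT$. The variable
$$Z'=\sum_sr_s[H(p_s)-H(q_s)]$$
has mean $Z$ and standard deviation $\lesssim T\sqrt N$.

There is a constant $c>0$ such that, w.o.p., every nonzero $r_s$ is at least $c\Lambda$ and the second inference batch of each source contains at least $cr_s$ successors of $s$. For each source, draw $N'=\lfloor cr/2\rfloor$ prompts from the distribution $(r_s/r)_s$. Attach to each prompt its next unused successor from that batch. W.o.p. no context runs out.

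Outside that failure event, we obtain independent documents of length one from two sources whose entropy gap is $Z'/r$. Run Algorithm 1 on them with $T=1$ and $K=V^2$. It certifies
$$|Z'|\lesssim\sqrt{NT}+V\min(V^2,NT)^{1/4}.$$
So $|Z|\lesssim\Gamma$ is certified. This one check has error probabilities at most $0.02$, which is sufficient.

### C.5 The term $J_m$

Always $J_m\lesssim Vm$, which settles $m=1$. For $m\ge2$, put $k=m/2$ and define
$$\tau_{sw}=|(1-p_s(w))^k-(1-q_s(w))^k|,\qquad\chi_s=\sum_w\tau_{sw}^2,\qquad\eta_s=\min(1,Na_{s,m},Nb_{s,m}).$$
Since $\tau_{sw}\le\min(1,k|p_s(w)-q_s(w)|)$, we have $\chi_s\le m$.

For $i\ge m$, the derivative of $z(1-z)^i$ is at most $C(1-z)^{k-1}$ in absolute value. Integrating and summing over $i$ gives
$$m|\zeta_m(p_s)-\zeta_m(q_s)|\lesssim1+\sum_w\tau_{sw}.$$
If $s$ is active for both sources, the words outside $E_s$ contribute $\lesssim1$, and the right side is $\lesssim1+\sqrt{d_s\chi_s}$. Otherwise $\min(a_{s,m},b_{s,m})\le2^{-\Lambda}$. By (C.3),
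$$J_m\lesssim V+\Big(\frac{VG}m\sum_s\eta_s^2\chi_s\Big)^{1/2}.\tag{C.5}$$

**Lemma C.2.** *A check certifies $\sum_s\eta_s^2\chi_s\lesssim G$.*

*Proof.* In an inference batch, let $x_{s,1},x_{s,2},\dots$ and $y_{s,1},y_{s,2},\dots$ be the successors of $s$ in the two groups, extended to infinite i.i.d. sequences. Let $j_s$ be the minimum of $m$ and the two numbers of successors actually observed. Define
$$\varphi_s(w)=\mathbf 1\{w\in\{x_{s,1},\dots,x_{s,k}\}\}-\mathbf 1\{w\in\{y_{s,1},\dots,y_{s,k}\}\}.$$
Similar witnesses are used for independent data in [13]. The observable statistic is
$$U=\sum_s\sum_{j=k+1}^{j_s}[\varphi_s(x_{s,j})-\varphi_s(y_{s,j})].$$

*Noise.* Put $U_0=\sum_s(j_s-k)_+\langle\varphi_s,p_s-q_s\rangle$, which vanishes under the null. Condition on the $Q$ batch and reveal the $P$ batch word by word. The centered $x$-terms then form a martingale with variance at most $Vk$. The $y$-terms are handled symmetrically. Hence
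$$\mathbb E(U-U_0)^2\le4Vk\le G^2.$$

*Drift at one context.* Drop $s$ from the notation, and set
$$\Delta_w=\min(kp(w),\Lambda)-\min(kq(w),\Lambda),\qquad B=\sum_w\Delta_w\varphi(w).$$
W.o.p. every word with $kp(w)>\Lambda$ occurs among the first $k$ terms of its sequence, and likewise for $q$. On that event, $k\langle\varphi,p-q\rangle\ge B$, term by term.

Since $|\Delta_w|\ge\tau_w-e^{-\Lambda}$,
$$\kappa:=\mathbb EB=\sum_w|\Delta_w|\tau_w\ge\chi-1 .$$
The occurrence indicators of distinct words are negatively correlated. Splitting the words by the sign of $\Delta_w$, and writing $z_w=\min(p(w),q(w))$, we get
$$\operatorname{Var}B\le4\sum_w\Delta_w^2(1-z_w)^k\le8\Lambda\kappa .$$
The last step uses $\tau_w\ge(1-z_w)^k(1-e^{-|\Delta_w|})\ge(1-z_w)^k|\Delta_w|/(2\Lambda)$.

It follows that $\mathbb E(\kappa/2-B)_+\le\operatorname{Var}B/(2\kappa)\le4\Lambda$. If $\kappa=0$, then $B=0$ almost surely and the bound is trivial.

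*Total drift.* Let $I_s$ indicate that each group's batch contains a document with $Y_s\ge m$. In that case $j_s=m$. Put $W=\sum_sI_s\chi_s$. However $j_s$ depends on the sequences, w.o.p.
$$U_0\ge W/2-V-\sum_s(\kappa_s/2-B_s)_+ ,$$
and the last sum has mean at most $4\Lambda V$.

We have $\mathbb EW\ge\frac14\sum_s\eta_s^2\chi_s$. Deleting one document lowers $W$ by at most $(T/m)m=T$. These decrements sum, over all documents, to at most $2W$. The Efron–Stein inequality therefore gives $\operatorname{Var}W\le2T\,\mathbb EW$.

Reject when $U>\sqrt\Lambda\,G$. The level is at most $1/\Lambda$. The inequalities of Chebyshev and Markov give the required power once $\sum_s\eta_s^2\chi_s\ge\Lambda^CG$. ∎

Combining (C.5), Lemma C.2 and the bound $J_m\lesssim Vm$,
$$J_m\lesssim V+\min\big(Vm,\sqrt{VG^2/m}\big)\le V+(VG)^{2/3}.$$
By (C.1) this is $\lesssim\Gamma$. All terms in (C.4) are now bounded. ∎

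## D Lower bounds

### D.1 The term $N^{-1/2}$

Let one prompt generate a single word forever. Let another generate independent uniform choices between two other words. This uses $2^n+1$ $n$-grams.

Give the first prompt probability $1/2$ under $P$ and $1/2+c/\sqrt N$ under $Q$, for a small constant $c$. Pinsker's inequality gives $\delta^*\ge c(\log2)/\sqrt N$.

### D.2 Two ingredients

Put $\epsilon(L,m)=\min\{1,\max(L^{1/2}m^{-3/4},L^{1/4}m^{-1/2})\}$.

**Lemma D.1.** *There are constants $c,C,L_0$ with the following property. Let $L\ge L_0$. Given $m$ draws from each of two distributions $\alpha,\beta$ on $[L]$, no test separates $\alpha=\beta$ from $\|\alpha-\beta\|_1\ge c\,\epsilon(L,m)$ with error probabilities at most $0.3$. This remains true when all atoms are at most $C\log L/\min(L,m)$.*

*Proof.* By [3, Theorem 1], testing closeness at distance $\varepsilon$ with error $1/3$ needs $\Omega(\max\{L^{2/3}\varepsilon^{-4/3},L^{1/2}\varepsilon^{-2}\})$ draws. Apply this to $\lfloor L/3\rfloor$ symbols and $2m$ draws.

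Following [4], spend $\min(m,\lfloor L/3\rfloor)$ draws from each distribution, and split a symbol seen $a$ times into $a+1$ equal parts. This preserves the $\ell_1$ distance and leaves at most $L$ symbols. By the Chernoff bound, the atom condition then holds with probability at least $0.99$. A test for the restricted problem would thus solve the general one. ∎

The second ingredient is moment matching, as in [14]. For even $J$, let $\nu_-$ and $\nu_+$ be the laws of $\sin^2\vartheta$, with $\vartheta$ uniform on $\{\pi i/J\}_{0\le i<J}$ and on $\{\pi(i+\frac12)/J\}_{0\le i<J}$, respectively. Their moments of order less than $J$ agree.

Let $h$ be the binary entropy. The Fourier series of $\log\sin^2\vartheta$ gives
$$h(\sin^2\vartheta)=2\log2-1-\sum_{k\ge2,\ k\text{ even}}\frac{2\cos2k\vartheta}{k(k^2-1)} .$$
The two averages differ only in the terms where $k$ is an odd multiple of $J$. Hence
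$$\gamma:=\tfrac12(\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h)\ge2J^{-3}.$$

### D.3 Two constructions

Let $v$ be the largest power of two with $4(n-1)v<V$. A word carries a phase, a payload of $\log_2v$ binary digits, and one output bit. One spare word is reserved for a *dummy* document, which repeats it forever.

Each construction turns a distribution $\alpha$ on labels $[L]$ into a source. Each label has $M$ *addresses*, and each address has a coin with bias $\theta$. Output bits are tosses of these coins. They do not influence later payloads.

**Construction I (one label per document).** Take powers of two $L,d,d'$ with
$$d\le v,\qquad d'\le d^{\,n-2},\qquad Ldd'\le v^{n-1}.$$
The text consists of blocks of $n-1$ words, with phases $1,\dots,n-1$. The payloads of a block encode a label $l$ and fresh uniform values $z\in[d]$ and $z'\in[d']$. The value $z$ sits in the first word, and no word holds more than $\log_2d$ fresh digits. The digits of $l$ are copied from the preceding block.

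The first word's output bit uses the address $(l,z_{\rm old},z'_{\rm old},z)$, where "old" refers to the preceding block. Thus $M=d^2d'$. All other digits and output bits are zero. The prompt is a block with $l\sim\alpha$ and uniform $z,z'$.

This is an $n$-gram source with at most $4(n-1)LM+1$ admissible $n$-grams, including the dummy. Its rows do not depend on $\alpha$.

**Construction II (one label per pair of words; $n=2$).** Let $L=v^2$ and $M=1$. Words alternate between two phases. The payloads of successive pairs are independent labels from $\alpha$, and the second word of a pair carries a toss of that label's coin. The prompt is the first word of the first pair. This is a bigram source, and a document uses at most $T$ labels.

In either construction, fix $m'\le N$. Make each document a dummy except with probability $\omega=m'/(100N)$. Build $P$ from $\alpha$ and $Q$ from $\beta$, with the same coins. Then
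$$\mu_P-\mu_Q=\omega\Big[c(\alpha,\beta)+\kappa\sum_l(\alpha_l-\beta_l)\bar h_l\Big].\tag{D.1}$$
Here $\bar h_l$ averages $h(\theta)$ over the addresses of $l$, and $\kappa\in[1/n,1]$ is the number of tosses per word. The term $c(\alpha,\beta)$ does not depend on the coins.

### D.4 The reduction

**Lemma D.2.** *Let $L\ge L_0$. In Construction I, put $m=m'$ and assume $M\min(L,m)\gtrsim mT$. In Construction II, put $m=m'T$ and assume $m\lesssim L$. Then any class containing these sources and those of D.1 satisfies*
$$\delta^*\gtrsim(m'/N)\,\epsilon(L,m).$$

*Proof.* We convert an entropy test into a test for the problem of Lemma D.1. Given $m$ labels from each of $\alpha,\beta$, draw all coin biases independently from $\nu_+$. Write the two corpora and run the entropy test.

Accept if either corpus calls for more than $m'$ non-dummy documents. By Markov's inequality, this has probability at most $0.02$. If $\alpha=\beta$, the resulting test rejects with probability at most $0.1$.

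By the atom bound, w.o.p. each label is drawn $\lesssim m/\min(L,m)$ times. In Construction II, this bounds the uses of each address by $\lesssim1$. In Construction I, condition on the labels. The odd-numbered tosses then have independent addresses, each uniform within its label, and so do the even-numbered tosses. The Chernoff bound and the hypothesis on $M$ again give $\lesssim1$ uses per address. Choose an even $J\lesssim1$ larger than this bound, so that $\gamma\gtrsim1$.

Now suppose $\|\alpha-\beta\|_1\ge c\,\epsilon(L,m)$. Consider a second experiment, in which the biases of label $l$ are drawn from $\nu_+$ or $\nu_-$ according to the sign of $\alpha_l-\beta_l$. Reverse all these choices if $c(\alpha,\beta)<0$.

The payloads have the same law in both experiments. Given the payloads, the output bits also have the same law whenever every address is used fewer than $J$ times, because the moments match. So the rejection probabilities in the two experiments differ by at most $0.01$.

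In the second experiment, the sum in (D.1) has mean $\pm\gamma\|\alpha-\beta\|_1$, with sign agreeing with $c(\alpha,\beta)$. Its variance is at most
$$\frac1M\sum_l(\alpha_l-\beta_l)^2\lesssim\frac{\|\alpha-\beta\|_1}{m}.$$

If $\epsilon(L,m)\ge\Lambda^C/m$ for a large $C$, Chebyshev's inequality gives
$$|\mu_P-\mu_Q|\ge\frac{\omega\gamma}{2n}\|\alpha-\beta\|_1$$
with probability at least $0.99$. An entropy test that detects every gap of at least $c\,\omega\gamma\,\epsilon(L,m)/(2n)$ would therefore contradict Lemma D.1.

Otherwise the claimed bound is $\lesssim1/N$, and it follows from D.1. ∎

### D.5 Choice of parameters

**Theorem 3.1.** If $K/T$ is bounded by a constant, then $\psi(K/T,N)\lesssim N^{-1/2}$ and D.1 suffices. So assume $K/T$ exceeds a large constant depending on $n$. Then $V$ is large and $T\le v^n$.

Let $d$ be the largest power of two not exceeding $\min(v,\sqrt T)$. Take $d'=1$ if $\sqrt T\le v$. Otherwise let $d'$ be the largest power of two not exceeding $T/v^2$. Then $T/4\le M\le T$ and $d'\le d^{\,n-2}$.

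Let $L$ be a power of two within a factor 2 of $cK/T$, for a small constant $c$. Construction I then has at most $K$ admissible $n$-grams. The hypothesis $K\le V^{n-1}\min(V,\sqrt T)$ gives $Ldd'=LM/d\le v^{n-1}$.

Lemma D.2 with $m'=\min(L,N)$ yields $\delta^*\gtrsim\min\{1,\psi(K/T,N)\}$. Both this construction and D.1 use common rows for $P$ and $Q$. ∎

**Theorem 3.2, second term.** If $V$ is bounded or $T\ge V^2$, this term is $\lesssim N^{-1/2}$. Otherwise use Construction II with $m'=\min(N,\lceil v^2/T\rceil)$. Then $m\approx\min(NT,V^2)$, and Lemma D.2 gives $\delta^*\gtrsim\min\{1,\psi(V^2,NT)\}$.

**Theorem 3.2, third term.** If $V^2/(NT)$ is bounded, this term is $\lesssim N^{-1/2}$. Otherwise let $L$ be the largest power of two not exceeding
$$\min\{v/\sqrt T,\ v^2/(NT)\}.$$
Use Construction I with $d=v/L$, $d'=1$ and $m'=N$. Since $M=v^2/L^2$, we have $M\ge T$ and $ML\ge NT$, so Lemma D.2 applies.

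If the first entry attains the minimum, use the term $L^{1/2}N^{-3/4}$ of $\epsilon(L,N)$. If the second does, use $L^{1/4}N^{-1/2}$. Either way,
$$\delta^*\gtrsim\min\big\{1,(V^2/(TN^3))^{1/4}\big\}.$$
Together with D.1, this completes the proof. ∎
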